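# How small can a curvature bump be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplacian bump of a density is the set where its Laplacian is nonpositive. For one Gaussian kernel with bandwidth $h$ in $\mathbb R^d$, it is a ball of radius $h\sqrt d$. We ask how much smaller the bump of a kernel density estimator can be. For $d\ge3$, whatever the sample, the bump has at least one twelfth of the volume of that ball. The optimal fraction is less than one in every dimension, but tends to one as $d\to\infty$. The proof rests on a sharp, scale-invariant inequality for the curvature carried by a bump. For $d\le2$ there is no such floor. The smallest radius attainable with $n$ observations is asymptotic to $\pi h/\sqrt{\log n}$ on the line and to $j_0h\sqrt{2/\log\log n}$ in the plane, where $j_0$ is the first zero of the Bessel function $J_0$. Mean curvature bumps also have a minimum radius for $d\ge3$, whereas concave bumps have none in any dimension.

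**Keywords:** bump hunting, kernel density estimation, Laplacian, superharmonic majorant, bandlimited functions.

**MSC 2020:** 62G07 (Primary), 31B05, 42B10.

## 1. Introduction

Bump hunting summarizes a distribution by a few prominent regions of the sample space. Chacón and Fernández Serrano [5] define these regions through the sign of a curvature functional, which they estimate with a kernel density estimator (KDE). One of their proposals is the *Laplacian bump*, where the Laplacian of the density is nonpositive. In their examples, Laplacian bumps cover broad areas, while concave bumps mark small spots.

Consider a sample with one observation. With a Gaussian kernel, its Laplacian bump is a ball of radius $h\sqrt d$. One might expect further observations only to enlarge the bump. However, a kernel has positive Laplacian away from its centre, so observations also erode each other's bumps. We determine how far this erosion can go.

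### 1.1. Goals

We ask whether the bandwidth forces a minimum size on the whole bump. The question matters for the inference scheme of [5], which calls for a domain that contains the smoothed bump and is as small as possible.

*Contributions.* We obtain the following:

- A sharp integral inequality for Laplacian bumps in dimension $d\ge4$.
- A dimension-free bound on the relative volume of the bump for $d\ge3$.
- The asymptotic optimality of a single kernel as $d\to\infty$, in volume and in radius.
- The exact asymptotics of the smallest radius for $n$ observations when $d\le2$.
- Corresponding statements for mean curvature and concave bumps.

### 1.2. Related work

In 1980, Good and Gaskins studied bumps as intervals of concavity [8]. Laplacian and mean curvature bumps were introduced in 2022 in [5], which treats consistency and inference but not size. Kashyap and Krishnapur showed that a unit-variance Gaussian mixture with means in $[-L,L]$ can have on the order of $L^2$ modes [10]. Single components of a bump can thus be much narrower than the bandwidth. We know of no earlier study of the minimum size of the whole bump.

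The sign of the Laplacian of a Gaussian mixture is also important in shrinkage estimation. In 1971, Brown related admissibility to recurrence [3], and in 1981 Stein related minimaxity to superharmonicity [14]. Our change of behaviour at $d=3$ has the same origin in potential theory.

The closest available volume estimates are the minimal support results for Schrödinger equations, which rest on the Sobolev inequality [7]. Combined with the Li–Yau inequality [11], that method bounds the relative volume of the bump from below by a quantity of order $2^{-d}\sqrt d$. We replace this by $1-o(1)$. Our argument adapts the divergence computations behind the monotonicity formulas of Colding [6] and Agostiniani and Mazzieri [1], which concern harmonic functions.

For $d\le2$ we use known extremal results on bandlimited functions. They are due to Logan [13], Babenko [2], and Yudin and Gorbachev (see [9]). Our contribution there is to identify the frequency range that $n$ equally weighted observations can exploit.

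### 1.3. Outline

Section 2 fixes notation and presents the curvature inequality. Section 3 contains the main results, Section 4 some statistical consequences, and Section 5 the remaining questions. All proofs are in the supplementary material.

## 2. Methods

### 2.1. Bump size

Let $\gamma_t$ be the $N(0,tI)$ density on $\mathbb R^d$, and $\gamma=\gamma_1$. For a probability measure $\mu$, put $f_h=\mu*\gamma_{h^2}$. This is the KDE when $\mu$ is an empirical measure, and its expectation when $\mu$ is the population law. The Laplacian bump of a function $g$ is
$$\mathcal B^\Delta[g]=\{x\in\mathbb R^d:\Delta g(x)\le0\}.$$

We write $|E|$ for Lebesgue measure and $\operatorname{rad}E$ for the radius of the smallest closed ball containing $E$. Both may be infinite. If $\omega_d$ is the volume of the unit ball, one kernel has a bump of volume $v_dh^d$, where $v_d=\omega_dd^{d/2}$. Define
$$c_d=\inf_\mu\frac{|\mathcal B^\Delta[f_h]|}{v_dh^d},\qquad r_d=\inf_\mu\frac{\operatorname{rad}\mathcal B^\Delta[f_h]}{h}.$$
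By scaling, neither depends on $h$.

### 2.2. A curvature inequality

For a positive function $g$, set
$$s=-\nabla\log g,\quad A=-\mathrm D^2\log g,\quad q=\|s\|^2,\quad V=-\frac{\Delta g}{g}=\operatorname{tr}A-q. \tag{1}$$
Where $s\ne0$, also set
$$a=\frac{s^\top As}{q},\qquad\theta=\frac{\operatorname{tr}A-a}{d-1},\qquad b=a+\theta, \tag{2}$$
and put $b=0$ elsewhere. Thus $a$ measures curvature across the level sets, and $\theta$ is the average curvature along them.

For bounded $g\in\mathcal C^2$, we call
$$\mathcal S[g]=\{x:g*\gamma_t(x)\le g(x)\text{ for all }t>0\}$$
the *core* of the bump. It consists of the points where no further smoothing raises $g$. Letting $t\downarrow0$ shows that $\mathcal S[g]\subset\mathcal B^\Delta[g]$.

We write $z_\pm=\max\{\pm z,0\}$ and use the convention $0^0=1$.

**Theorem 1.** *Let $d\ge4$, and let $g\in\mathcal C^2(\mathbb R^d)$ be positive with $g(x)=o(\|x\|^{2-d})$ at infinity. Then*
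$$\int_{\mathcal S[g]}q^{(d-4)/2}\,b_+\,(V-b)_+\,dx\ \ge\ \frac{d}{d-1}(d-2)^{d-2}\omega_d. \tag{3}$$
*In particular,*
$$\int_{\mathcal B^\Delta[g]}\|\nabla\log g\|^{d-4}\Big(\frac{\Delta g}{g}\Big)^2dx\ \ge\ \frac{4d}{d-1}(d-2)^{d-2}\omega_d. \tag{4}$$
*Both constants are optimal.*

## 3. Bounds and asymptotics

### 3.1. Three or more dimensions

The first lemma lets us apply Theorem 1 without tail assumptions on $\mu$.

**Lemma 1.** *Let $d\ge3$ and $|\mathcal B^\Delta[f_1]|=\omega_dr^d<\infty$. Then $r^2\ge2(d-2)/d$ and $f_1(x)=O(\|x\|^{2-d})$.*

**Theorem 2.** *For every $d\ge3$, we have $1/12\le c_d<1$.*

To identify the limit of $c_d$, we show that the core is surrounded by a shell that still lies in the bump.

**Lemma 2.** *Fix $K>0$. With the notation (1) for $g=f_1$, let $\mathcal G=\mathcal S[f_1]\cap\{q\ge d-K\}$. As $d\to\infty$, uniformly in $\mu$ and $t\ge0$,*
$$|\mathcal G\cap\{V\ge t\}|\le(1+o(1))\,e^{-t/2}\,|\mathcal B^\Delta[f_1]|.$$

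Applying (3) to a range of powers of $f_1$ then gives our main result.

**Theorem 3.** *We have $\lim_{d\to\infty}c_d=1$.*

For the radius, the convergence is exponentially fast.

**Theorem 4.** *For every $d\ge3$,*
$$0<d-r_d^2\le\min\big\{2,\ 64\,(e/4)^{(d-2)/2}\big\}.$$

### 3.2. One and two dimensions

Let $\mathrm{Vol}_n$ and $\mathrm{Rad}_n$ be the infima of the volume and radius of $\mathcal B^\Delta[f_h]$ over all empirical measures of $n$ points. Let $j$ be the first positive zero of the Bessel function $J_{d/2-1}$. Thus $j=\pi/2$ for $d=1$, and $j=j_0\approx2.405$ for $d=2$.

The next lemma restates known results [2, 9, 13] in the form we need.

**Lemma 3.** *Let $g\in L^1(\mathbb R^d)$ be real, continuous and nonzero, with $\int g\le0$. Suppose that $\hat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$ vanishes for $\|\xi\|>\sigma$.*

1. *If $g(x)\ge0$ for $\|x\|>r$, then $r\ge2j/\sigma$.*
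2. *If $d=1$, then $|\{g<0\}|\ge2\pi/\sigma$.*

A very small bump requires a density whose height is large compared with its total curvature. The sample size limits this ratio.

**Lemma 4.** *Let $f$ be a KDE with $h=1$ and $n\ge2$ observations, and let $\kappa=\int(\Delta f)_-$. For an absolute constant $C$, we have $\max f\le C\kappa\sqrt n$ if $d=1$, and $\max f\le C\kappa\log n$ if $d=2$.*

**Theorem 5.** *As $n\to\infty$,*
$$\mathrm{Rad}_n\sim\frac{\pi h}{\sqrt{\log n}},\qquad\mathrm{Vol}_n\sim\frac{2\pi h}{\sqrt{\log n}}\qquad(d=1),$$
$$\mathrm{Rad}_n\sim j_0h\sqrt{\frac{2}{\log\log n}},\qquad\mathrm{Vol}_n\asymp\frac{h^2}{\log\log n}\qquad(d=2).$$
*In particular, $c_1=c_2=r_1=r_2=0$.*

### 3.3. Other curvature bumps

Following [5], the *mean curvature bump* of $f$ is the set where $\operatorname{div}\big(\nabla f/\sqrt{1+\|\nabla f\|^2}\big)\le0$. The *concave bump* is the set where $\mathrm D^2f$ is negative semidefinite.

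**Proposition 1.**

1. *For $d\ge3$, the mean curvature bump of every $f_h$ has radius at least $h\sqrt{d-2}$.*
2. *For every $d$, there are KDEs with $m^d$ observations whose concave bump lies in a cube of side $(2\pi+o(1))h/\sqrt{\log m}$ as $m\to\infty$.*

## 4. Application

We record three consequences for $d\ge3$.

*Confidence regions.* Any set containing the smoothed Laplacian bump has volume at least $v_dh^d/12$ and radius at least $h\sqrt{d-2}$. This applies to the upper confidence set of [5] whenever it covers that bump, regardless of the sample size.

*Estimation error.* Suppose that the true Laplacian bump is nonempty and has radius $r<\infty$. A compact set has the same radius as its boundary, and the radius is $1$-Lipschitz in the Hausdorff distance. Hence, for every sample, the plug-in boundary has Hausdorff error at least $h\sqrt{d-2}-r$.

*Gaussian noise.* Suppose that $f$ is the density of a signal plus independent $N(0,\sigma^2I)$ noise. Then
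$$\sigma^2\le\frac{(\operatorname{rad}\mathcal B^\Delta[f])^2}{d-2},\qquad\sigma^d\le\frac{12\,|\mathcal B^\Delta[f]|}{v_d}.$$
The size of the bump alone therefore bounds the noise level. By Theorem 5, no constants make such bounds valid for $d\le2$.

## 5. Discussion

From dimension three on, the bandwidth sets a minimum size for Laplacian bumps, and in high dimension no distribution does appreciably better than one observation. Concave bumps have no minimum size. This gives a precise form to the contrast between broad and fine features seen in [5].

Our bounds concern the whole bump, not its individual components. The samples in Theorem 5 are specially designed, and the rates are slow. In the plane, the leading term falls below the single-kernel radius only near $n=10^{141}$.

We have not determined $c_d$ or $r_d$ for any fixed $d\ge3$, nor the constant for the minimum area in the plane. For concave bumps with $d\ge2$, we have only an upper bound on the minimum size.

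---

# Supplementary material

## Appendix A. Proofs

We write $N=d-2$. The positive constants $c,C$ may change from line to line.

### A.1. The curvature inequality

**Proof of Theorem 1.**

*Step 1: a superharmonic majorant.* This step is standard obstacle theory [4], and we include the argument for completeness. Let $m=\min_{\|x\|\le1}g$. Choose $R>1$ such that $g<m\|x\|^{-N}$ for $\|x\|\ge R$. Take $\psi\in\mathcal C^2_c$ with $0\le\psi\le g$ and $\psi=g$ for $\|x\|\le R$.

Let $\mathcal F$ be the family of continuous superharmonic functions above $\psi$, and put $u=\inf\mathcal F$. The family contains $C\min\{1,\|x\|^{-N}\}$. Together with the maximum principle, this gives
$$m\min\{1,\|x\|^{-N}\}\le u\le C\min\{1,\|x\|^{-N}\}. \tag{S1}$$

If $v\in\mathcal F$, then $v(\cdot+z)+C\|z\|\in\mathcal F$, with $C$ depending only on $\psi$. Hence $u$ is Lipschitz. It inherits the mean value inequality, so $u\in\mathcal F$. Likewise,
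$$\tfrac12\big(u(\cdot+z)+u(\cdot-z)\big)+C\|z\|^2\in\mathcal F,$$
so $\mathrm D^2u\ge-CI$ in the sense of distributions. Since $\Delta u\le0$, the Hessian is bounded and $u\in\mathcal C^{1,1}$. Harmonic replacement in small balls shows that $u$ is harmonic off $\Gamma=\{u=\psi\}$.

By (S1), $u>g$ for $\|x\|\ge R$. Therefore $u\ge g$ everywhere, and $\Gamma=\{u=g\}$ is compact. On $\Gamma$ we have $\nabla u=\nabla g$, and hence $\mathrm D^2u=\mathrm D^2g$ almost everywhere. Also $g*\gamma_t\le u*\gamma_t\le u=g$ on $\Gamma$, so $\Gamma\subset\mathcal S[g]$.

*Step 2: a pointwise inequality.* Use the notation (1)–(2) for an arbitrary smooth positive function. Put $T=\operatorname{tr}A$, $\beta=q^{(d-4)/2}$ and
$$X=\beta\,(Ts-As-qs).$$
This field is locally Lipschitz because $d\ge4$. We have $\nabla q=2As$ and $\operatorname{div}(Ts-As)=T^2-\operatorname{tr}A^2$. Thus, where $s\neq0$,
$$\frac{\operatorname{div}X}{\beta}=T^2-\operatorname{tr}A^2+(d-4)\Big(Ta-\frac{\|As\|^2}{q}\Big)-q\,(T+Na).$$
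Now $T=a+(d-1)\theta$, and the Cauchy–Schwarz inequality gives
$$\operatorname{tr}A^2\ge a^2+(d-1)\theta^2,\qquad\|As\|^2\ge qa^2.$$
Substituting, and using $N\theta-q=V-b$, we get
$$\operatorname{div}X\le(d-1)\beta\,(\theta+a)(N\theta-q)=(d-1)\beta\,b\,(V-b). \tag{S2}$$
On $\{s=0\}$ the field vanishes, so both sides are zero almost everywhere there.

*Step 3: integration.* Apply (S2) to mollifications of $u$ and integrate over a ball of radius $\rho>R$. The first derivatives converge uniformly, and the second derivatives converge boundedly almost everywhere. The quantity $b$ converges almost everywhere too, since $A=0$ almost everywhere on $\{s=0\}$. Near the boundary sphere, $u$ is smooth. With all quantities now referring to $u$, we obtain
$$\int_{\|x\|=\rho}X\cdot\frac x\rho\ \le\ (d-1)\int_{\|x\|<\rho}\beta\,b\,(V-b). \tag{S3}$$

Off $\Gamma$ we have $V=0$, so the integrand on the right is nonpositive. On $\Gamma$ we have $V\ge0$, so it is at most $\beta\,b_+(V-b)_+$. Almost everywhere on $\Gamma$, this equals the integrand of (3).

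By (S1), the Kelvin transform of $u$ extends harmonically across the origin, with a positive value there. Hence $-\log u=N\log\|x\|+\text{const}+O(\|x\|^{-1})$, and this expansion can be differentiated. For large $\|x\|$ it follows that
$$X=-\beta As=N^N\|x\|^{-d}x+O(\|x\|^{-d}).$$
The left side of (S3) thus tends to $d\,\omega_dN^N$, which proves (3). Inequality (4) follows from $b_+(V-b)_+\le V^2/4$.

*Step 4: optimality.* Take $g=(1+\rho^N)^{-p}$, where $\rho=\|x\|$ and $p>1$. The function $\sigma=\rho\|s\|$ satisfies
$$\rho\sigma'=\sigma(N-\sigma/p),\qquad\rho^2V=\sigma(2N-\sigma-\sigma/p).$$
The left side of (4) therefore equals
$$d\,\omega_d\int_0^{pN}\sigma^{d-3}\,\frac{(2N-\sigma-\sigma/p)_+^2}{N-\sigma/p}\,d\sigma.$$
The fraction is at most $4N$. As $p\downarrow1$, the expression tends to
$$4d\,\omega_d\int_0^N\sigma^{d-3}(N-\sigma)\,d\sigma=\frac{4d\,\omega_dN^N}{d-1}.$$
So the constant in (4) is optimal, and hence so is that in (3). ∎

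### A.2. Three or more dimensions

We take $h=1$ and write $f=f_1$, $\mathcal B=\mathcal B^\Delta[f]$ and $\mathcal S=\mathcal S[f]$. The notation (1)–(2) now refers to $f$.

Given $x$, let $Y$ have the posterior law $\gamma(x-y)\mu(dy)/f(x)$. Put $Z=x-Y$, and let $\Sigma=\Sigma(x)$ be the covariance matrix of $Y$. Differentiating under the integral gives the classical identities
$$s=\mathbb EZ,\qquad A=I-\Sigma,\qquad V=d-\mathbb E\|Z\|^2=d-q-\operatorname{tr}\Sigma. \tag{S4}$$
In particular $V\le d-q$, which is the Li–Yau inequality. Where $s\ne0$, we also have $2-\operatorname{tr}\Sigma\le b\le2$. Hence
$$b\le2,\qquad d-q\ge V+2-b. \tag{S5}$$

**Proof of Lemma 1.** Let $G(x)=\|x\|^{-N}/(dN\omega_d)$ be the Newtonian kernel. The function $f$ vanishes at infinity, and $\Delta f\in L^1\cap L^\infty$. Therefore
$$f=G*(-\Delta f)\le d\,G*(f1_{\mathcal B}).$$
For any set $E$ of volume $\omega_d\rho^d$, comparison with a ball gives $G*1_E\le\rho^2/(2N)$. Evaluating at a maximum of $f$ yields $1\le dr^2/(2N)$.

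Next, let $E=\mathcal B\cap\{\|x\|>R\}$ and $\mathcal T\varphi=d\,G*(\varphi1_E)$. Then $\eta=\sup\mathcal T1$ tends to zero as $R\to\infty$. The inequality
$$G(x-y)G(y)\le2^NG(x)\big(G(x-y)+G(y)\big)$$
gives $\mathcal TG\le2^{N+1}\eta\,G$. Fix $R$ such that $2^{N+1}\eta\le1/2$. The part of $\mathcal B$ inside the ball of radius $R$ contributes at most $CG$, so $f\le CG+\mathcal Tf$. Iterating gives $f\le2CG+\eta^k\max f$ for every $k$, and thus $f\le2CG$. ∎

**Proof of Theorem 2.** For the lower bound we may assume $|\mathcal B|<\infty$. If $d=3$, Lemma 1 gives $|\mathcal B|/v_3\ge(2/9)^{3/2}>1/12$.

Let $d\ge4$ and $p>1$. By Lemma 1, Theorem 1 applies to $f^p$. Jensen's inequality gives $\mathcal S[f^p]\subset\mathcal S$. Passing from $f$ to $f^p$ replaces $q$, $b$ and $V$ by $p^2q$, $pb$ and $p(V-(p-1)q)$. Hence
$$p^{N}\int_{\mathcal S}q^{(d-4)/2}\,b_+\big(V-b-(p-1)q\big)_+\,dx\ \ge\ \frac d{d-1}N^N\omega_d. \tag{S6}$$
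On $\mathcal S$ we have $0\le V\le d-q$. The integrand is therefore at most
$$\tfrac14\max_{0\le q\le d}q^{(d-4)/2}(d-q)^2=4(d-4)^{(d-4)/2}.$$
Letting $p\downarrow1$ gives $|\mathcal B|/v_4\ge1/12$ for $d=4$. For $d\ge5$ it gives
$$\frac{|\mathcal B|}{v_d}\ge\frac{d}{4(d-1)}\Big(\frac{d-2}{d-4}\Big)^{(d-4)/2}\Big(\frac{d-2}{d}\Big)^{d/2}\ge\frac{\sqrt3}{4}\Big(\frac35\Big)^{5/2}>\frac1{12},$$
because both powers increase with $d$.

For the upper bound, place $n-1$ observations at the origin and one at a point $y$ with $\|y\|>2\sqrt d$. Then $n\Delta f=(n-1)\Delta\gamma+\Delta\gamma(\cdot-y)$. For large $n$, this is positive on $\{\|x-y\|\le\sqrt d\}$. It is also positive at every other point with $\|x\|\ge\sqrt d$. So $\mathcal B$ is a compact subset of the open ball of radius $\sqrt d$. This proves both $c_d<1$ and $r_d^2<d$. ∎

**Proof of Lemma 2.** All implied constants depend only on $K$. Fix $x\in\mathcal G$ and put
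$$W=s-Z=Y-\mathbb EY,\qquad D=d-\|Z\|^2.$$
By (S4), we have $\mathbb ED=V\in[0,K]$, $\mathbb E\|W\|^2\le K$ and $d-K\le q\le d$.

*Step 1: posterior tails.* The inequalities defining the core are equivalent to
$$\mathbb E\,e^{\eta\|Z\|^2/2}\le(1-\eta)^{-d/2}\qquad(0<\eta<1).$$
Take $\eta=d^{-1/2}\le1/2$ and use $-\log(1-\eta)\le\eta+\eta^2$. This gives $\mathbb E\exp\big(D_-/(2\sqrt d)\big)\le1+e^{1/2}<3$. Moreover, $\|W\|/\sqrt d\le2+D_-/(2d)$. Consequently,
$$(\mathbb ED_-^8)^{1/8}=O(\sqrt d),\qquad\mathbb E\,e^{k\|W\|/\sqrt d}\le3e^{2k}\quad(0\le k\le\sqrt d). \tag{S7}$$

For $0<t\le K$, let $\delta=t/(2d)$ and $\Phi(x)=x+\delta s(x)$. Then $\mathrm D\Phi=(1+\delta)I-\delta\Sigma$.

*Step 2: $\Phi$ expands volume on $\mathcal G$.* The posterior law at $x+z$ has density $e^{z\cdot W}/\mathbb Ee^{z\cdot W}$ with respect to the posterior law at $x$. The denominator is at least one. For $\|z\|\le K/\sqrt d$, Cauchy–Schwarz and (S7) give
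$$\operatorname{tr}\Sigma(x+z)\le\mathbb E\big[\|W\|^2e^{z\cdot W}\big]\le\sqrt K\,\Big(\mathbb E\big[\|W\|^2e^{2z\cdot W}\big]\Big)^{1/2}=O(\sqrt d).$$
For large $d$, the matrix $\mathrm D\Phi$ is thus positive definite on the ball of radius $K/\sqrt d$ about $x$. So $\Phi$ is injective on that ball.

If $x'\in\mathcal G$ and $\Phi(x')=\Phi(x)$, then $\|x'-x\|\le2\delta\sqrt d\le K/\sqrt d$, and hence $x'=x$. Thus $\Phi$ is injective on $\mathcal G$. Its Jacobian there satisfies
$$\det\mathrm D\Phi\ge(1+\delta)^d(1-\delta K)=(1-o(1))\,e^{t/2}. \tag{S8}$$

*Step 3: the image lies in the bump.* Put $\xi=\delta\,s\cdot W$. The number $-\Delta f(\Phi(x))$ is a positive multiple of
$$J=\mathbb E\big[(d-\|Z+\delta s\|^2)e^\xi\big]=\mathbb E\big[(D-2\delta q-\delta^2q+2\xi)e^\xi\big].$$
We have $\mathbb E\xi=0$ and $|\xi|\le K\|W\|/(2\sqrt d)$, so $\mathbb E\xi^2=O(1/d)$. With (S7), this gives $\mathbb Ee^\xi=1+o(1)$. Also $\xi e^\xi\ge\xi$ and $2\delta q+\delta^2q\le t+o(1)$. Hence
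$$J\ge V-t+\mathbb E\big[D(e^\xi-1)\big]-o(1).$$

To bound the last expectation, write $D=d-q+2s\cdot W-\|W\|^2$ and let $\varepsilon=d^{-1/12}$. We split into three events.

- On $\{\xi\le0\}$ we have $D\le K$. The contribution is at least $-K\,\mathbb E|\xi|=-o(1)$.
- On $\{0<\xi\le\varepsilon\}$ we have $D\ge-\|W\|^2$. The contribution is at least $-K(e^\varepsilon-1)=-o(1)$.
- The event $\{\xi>\varepsilon\}$ has probability $O(d^{-5/6})$. By Hölder's inequality and (S7), its contribution is at least
$$-(\mathbb ED_-^8)^{1/8}\,(\mathbb Ee^{8\xi})^{1/8}\,\mathbb P(\xi>\varepsilon)^{3/4}=-O(d^{-1/8}).$$

So $J\ge V-t-\varepsilon_d$, where $\varepsilon_d\to0$ depends only on $K$. Therefore $\Phi$ maps $\mathcal G\cap\{V\ge t+\varepsilon_d\}$ injectively into $\mathcal B$. By (S8) and the area formula,
$$|\mathcal G\cap\{V\ge t+\varepsilon_d\}|\le(1+o(1))\,e^{-t/2}|\mathcal B|.$$
This proves the claim for thresholds in $(\varepsilon_d,K]$. Smaller thresholds are covered by $\mathcal G\subset\mathcal B$, and larger ones give the empty set. ∎

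**Proof of Theorem 3.** Assume $d\ge8$ and $|\mathcal B|<\infty$. Take $p=1+\lambda/d$ in (S6), with $\lambda>0$. Since $p^N\le e^\lambda$ and $(N/d)^N\ge e^{-2}$, we get
$$v_d\le e^{\lambda+2}\int_{\mathcal S}(q/d)^{(d-4)/2}\,b_+\,(V-b-\lambda q/d)_+\,dx. \tag{S9}$$
Fix $\Lambda>0$. Choose $K$ such that $e^{\Lambda+2}z^2e^{-z/4}\le1$ for $z\ge K$, and define $\mathcal G$ as in Lemma 2. We integrate (S9) over $0<\lambda<\Lambda$.

On $\mathcal S\setminus\mathcal G$, the integrand in (S9) is at most $(d-q)^2e^{-(d-q)/4}$. This set therefore contributes at most $|\mathcal B|$ in total.

On $\mathcal G$ we have $(q/d)^{(d-4)/2}\le e^{2K/d}e^{-(d-q)/2}$ and $\lambda q/d\ge\lambda-\Lambda K/d$. Put $y=V-b$. By (S5), the contribution of a point of $\mathcal G$ is at most $H+o(1)$, uniformly as $d\to\infty$, where
$$H=b_+\,e^{1-y/2}\int_0^\Lambda e^\lambda(y-\lambda)_+\,d\lambda.$$

The integral is at most $e^y$. Since $ze^{-z/2}\le2/e$, this gives
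$$H\le b_+e^{1-b/2}e^{V/2}\le2e^{V/2}.$$
The same elementary inequality with $z=y-\lambda$, together with $b\le2$, gives $H\le8e^{\Lambda/2}\le2e^{(\Lambda+3)/2}$. Combining these two bounds with Lemma 2,
$$\int_{\mathcal G}H\le2|\mathcal G|+\int_0^{\Lambda+3}e^{t/2}\,|\mathcal G\cap\{V\ge t\}|\,dt\le(\Lambda+5+o(1))\,|\mathcal B|.$$

Altogether, $\Lambda v_d\le(\Lambda+6+o(1))|\mathcal B|$, uniformly in $\mu$. Thus $\liminf c_d\ge\Lambda/(\Lambda+6)$. Let $\Lambda\to\infty$ and recall that $c_d<1$. ∎

**Proof of Theorem 4.** We showed that $r_d^2<d$ in the proof of Theorem 2. Suppose that $\mathcal B$ lies in the closed ball of radius $r>0$ about the origin. Averaging $f$ over rotations gives a function of $\rho=\|x\|$ of the form
$$\bar f(\rho)=\sum_{k\ge0}a_k\rho^{2k}e^{-\rho^2/2},\qquad a_k\ge0.$$
It is subharmonic for $\rho\ge r$ and vanishes at infinity. By the maximum principle,
$$\rho^N\bar f(\rho)\le r^N\bar f(r)\qquad(\rho\ge r). \tag{S10}$$
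Each function $\rho^{2k+N}e^{-\rho^2/2}$ is strictly increasing for $\rho^2<N$. Hence $r^2\ge N$.

Let $\pi_k=a_kr^{2k}e^{-r^2/2}/\bar f(r)$, so that $\sum\pi_k=1$. Put $y_k=2k+N$ and $z_k=y_k-2r^2$. Termwise differentiation gives
$$0\le\frac{\Delta\bar f(r)}{\bar f(r)}=r^2-d+\sum_k\pi_k\frac{2k\,z_k}{r^2}.$$
For $z_k>0$, apply (S10) at $\rho^2=y_k$ and keep only the $k$-th term on the left. This gives
$$\pi_k\le\exp\Big(-\tfrac12\big[y_k\log(y_k/r^2)-y_k+r^2\big]\Big)\le(e/4)^{r^2/2}\,2^{-z_k/2}.$$
The second inequality uses the tangent at $2r^2$ to the convex function in brackets.

For these indices we also have $2k/r^2\le2+z_k$, because $r^2\ge1$. The $z_k$ are spaced two apart, so
$$d-r^2\le(e/4)^{N/2}\sum_{i\ge0}(2i+2)(2i+4)2^{-i}=64\,(e/4)^{N/2}.\qquad∎$$

### A.3. One and two dimensions

We again take $h=1$.

**Proof of Lemma 3.** (1) We use the following quadrature formula [9, Lemma 2.1]. Let $F$ be even, entire of exponential type at most $\sigma'$, and integrable against $\rho^{d-1}d\rho$. Then
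$$\int_0^\infty F(\rho)\rho^{d-1}d\rho=\sum_{k\ge1}w_kF(2z_k/\sigma'),$$
where $w_k>0$ and $j=z_1<z_2<\cdots$ are the positive zeros of $J_{d/2-1}$.

Suppose that $r<2j/\sigma$. Apply the formula to the spherical mean of $g$, for each $\sigma'\ge\sigma$ with $2j/\sigma'>r$. The integral is nonpositive and every term is nonnegative, so every term vanishes. Hence $g$ vanishes on an open annulus. Since $g$ is analytic, it vanishes identically, which is a contradiction.

(2) Babenko's theorem [2] states that a real trigonometric polynomial of degree at most $m$ with zero mean is nonnegative on at least a fraction $1/(m+1)$ of its period.

The periodization $\sum_kg(\cdot+kP)$ is a trigonometric polynomial of degree at most $\sigma P/(2\pi)$. Its mean is nonpositive, and it is nonconstant for large $P$. Apply the theorem to the mean minus the periodization. It shows that the periodization is negative on a subset of $[0,P)$ of measure at least $P/(1+\sigma P/(2\pi))$. This measure is at most $|\{g<0\}|$. Let $P\to\infty$. ∎

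**Proof of Lemma 4.** Put $M=\max f$. Since $\int\Delta f=0$, we also have $\int(\Delta f)_+=\kappa$.

For $d=1$, this gives $|f'|\le\kappa$, so $1=\int f\ge M^2/\kappa$. One unit to the right of the largest observation, $|f'|\ge\gamma(1)/n$. Therefore $(M/\kappa)^2\le1/\kappa\le n/\gamma(1)$.

For $d=2$, we have $M\ge1/(2\pi n)$ and $-\Delta f\le2M$. By the heat equation,
$$f=f*\gamma_{4n}-\frac12\int_0^{4n}\Delta f*\gamma_t\,dt\le\frac1{8\pi n}+\frac12\int_0^{1/2}2M\,dt+\frac12\int_{1/2}^{4n}\frac{\kappa}{2\pi t}\,dt.$$
The first two terms sum to at most $3M/4$. Hence $M\le\kappa\log(8n)/\pi$. ∎

**Proof of Theorem 5.** Put $\tau_n=\sqrt{\log n}$ if $d=1$, and $\tau_n=\sqrt{2\log\log n}$ if $d=2$. Lemma 4 then reads $M/\kappa\le Ce^{\tau_n^2/2}$. The claim for the radius is $\tau_n\mathrm{Rad}_n\to2j$. Fix $\varepsilon\in(0,1)$, on which constants may depend.

*Step 1: rescaled Laplacians are asymptotically bandlimited.* For each $n$, take any KDE $f$ with $n$ observations and bump $\mathcal B_n$. Let $\tau=(1+\varepsilon)\tau_n$ and
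$$g_n(x)=\kappa^{-1}\tau^{-d}(\Delta f)(x/\tau),$$
so that $\int(g_n)_\pm=1$.

Choose a Schwartz function $\psi$ with $\hat\psi=1$ on the unit ball and $\hat\psi=0$ for $\|\xi\|\ge1+\varepsilon$. Put $\psi_\tau=\tau^d\psi(\tau\,\cdot)$. Fourier inversion and integration by parts give
$$|\Delta\gamma-\Delta\gamma*\psi_\tau|(x)\le C\tau^Ce^{-\tau^2/2}(1+\|x\|)^{-4}.$$
The empirical measure gives mass at most $CM$ to each unit ball. It follows that
$$\|g_n-g_n*\psi\|_\infty\le C\tau^Ce^{-\tau^2/2}M/\kappa\longrightarrow0.$$

The functions $g_n*\psi$ are uniformly bounded and uniformly Lipschitz. So every sequence of translates of the $g_n$ has a locally uniformly convergent subsequence. Call any such limit $g$ a *profile*. Profiles satisfy $\int g_\pm\le1$ and $g=g*\psi$. They are therefore uniformly Lipschitz, and $\hat g=0$ for $\|\xi\|>1+\varepsilon$.

*Step 2: lower bounds.* We have $1\le\|g_n\|_\infty\tau^d|\mathcal B_n|$, so $\mathrm{Vol}_n\ge c\tau_n^{-d}$.

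Suppose that $\tau\operatorname{rad}\mathcal B_n\le r$ along a subsequence. Centring the enclosing balls gives a profile with $g\ge0$ for $\|x\|>r$ and $\int g_-=1\ge\int g_+$. Lemma 3 gives $r\ge2j/(1+\varepsilon)$. Since $\varepsilon$ is arbitrary, $\liminf\tau_n\mathrm{Rad}_n\ge2j$.

Now let $d=1$ and suppose that $\tau|\mathcal B_n|\le v$ along a subsequence. By Fatou's lemma, every profile of this subsequence has $|\{g<0\}|\le v$. We claim that some nonzero profile has nonpositive integral. The argument is of concentration-compactness type [12].

Suppose that the claim fails. Let $y_n^1$ minimize $g_n$, so that $g_n(y_n^1)\le-1/v$. Let $g^1$ be a profile centred at these points, and put $\delta=\frac12\int g^1\in(0,\frac12]$. Passing to subsequences, select further points $y_n^2,y_n^3,\dots$ for as long as possible, such that $g_n(y_n^i)\le-\delta/v$ and all mutual distances tend to infinity. Let $g^i$ be the corresponding profiles.

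We have $\sum_i\int g^i_\pm\le1$. By the Lipschitz bound, each $\int g^i_-$ exceeds a fixed positive number, so the selection stops. The sets $\{g_n\le-\delta/v\}$ then stay within bounded distance of the selected points. The rest of $\{g_n<0\}$ carries negative mass at most $\delta$. Hence $\sum_i\int g^i_-\ge1-\delta$, and so $\sum_i\int g^i\le\delta$. This is impossible, because all terms are positive and the first equals $2\delta$.

The claim and Lemma 3 give $v\ge2\pi/(1+\varepsilon)$. Thus $\liminf\tau_n\mathrm{Vol}_n\ge2\pi$ for $d=1$.

It remains to prove $\limsup\tau_n\mathrm{Rad}_n\le2j$, which also gives the upper bounds on the volume.

*Step 3: a mixing density with a small bump.* Fix $r>2j$. We first use Yudin's eigenfunction construction (see [9]). The first Dirichlet eigenvalue of the ball of radius $1/2$ is $(2j)^2$. So there is a smooth real radial function $\zeta$, supported in that ball, with $\int\|\nabla\zeta\|^2<r^2\int\zeta^2$. Let $g$ be the positive multiple of $(\|x\|^2-r^2)\hat\zeta(x)^2$ with $\int g=-1$. Then $g\ge0$ for $\|x\|\ge r$, and $\hat g$ is smooth, radial and supported in the unit ball.

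For $d=1$, set
$$L=n^{1/(2+\varepsilon)},\qquad\ell=L,\qquad p(x)=\frac{(L-|x|)_+}{4}+\frac{(L-|x|)_+^2}{8L}.$$
For $d=2$, set
$$L=n^{1/16},\qquad\ell=\log L,\qquad p(x)=\frac1{2\pi}\Big(\log\frac L{\|x\|}-\frac12+\frac{\|x\|^2}{2L^2}\Big)1_{\{\|x\|<L\}}.$$
In both cases $p\ge0$, $\int p\asymp L^2$ and $\Delta p=\nu-\delta_0$ for a probability measure $\nu$. For $d=2$, the measure $\nu$ is uniform on the disc of radius $L$. For $d=1$, it has density $1/(4L)$ on $[-L,L]$ and an atom of mass $1/4$ at each endpoint.

Redefine $\tau=\sqrt{2(1-\varepsilon)\log\ell}$, and put $g_\tau=\tau^dg(\tau\,\cdot)$. Let $\varphi$ be a smooth radial probability density supported in the unit ball. Define $k$ by
$$\hat k(\xi)=-\|\xi\|^{-2}\big(\hat g(\xi/\tau)\,e^{\|\xi\|^2/2}+\hat\varphi(\xi)\big).$$
The bracket is a radial Schwartz function that vanishes at the origin. So $k$ is a Schwartz function, and each of its seminorms is $O(\tau^Ce^{\tau^2/2})=o(\ell)$. By construction, $\Delta\gamma*k=g_\tau+\varphi*\gamma$.

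Let $\chi$ be a smooth cutoff, equal to one for $\|x\|\le1$ and to zero for $\|x\|\ge2$. Put
$$w=p*\varphi+\chi(\cdot/\sqrt L)\,k.$$
Since $p*\varphi\ge c\ell$ for $\|x\|\le2\sqrt L$, we have $w\ge0$ for large $n$. Also, $w$ is supported in $\{\|x\|\le L+1\}$ and $\int w\asymp L^2$. By the rapid decay of $k$, uniformly in $x$,
$$\Delta\gamma*w=g_\tau+S+O(L^{-3}),\qquad S=\nu*\varphi*\gamma. \tag{S11}$$
Note that $S\ge cL^{-d}$ for $\|x\|\le L+3$.

Let $\delta=n^{-1}\int w$. In Step 4 we find points $x_1,\dots,x_n$ in the support of $w$ such that
$$\delta\sum_{i=1}^n\Delta\gamma(x-x_i)-\Delta\gamma*w(x)=o(S(x))\quad\text{uniformly for }\|x\|\le L+3. \tag{S12}$$
By (S11), their KDE has positive Laplacian for $r/\tau\le\|x\|\le L+3$. Beyond $L+3$, every kernel has positive Laplacian. Hence $\mathrm{Rad}_n\le r/\tau$ for large $n$. The ratio $\tau/\tau_n$ has a limit that tends to one as $\varepsilon\downarrow0$. Letting also $r\downarrow2j$ gives the required bound.

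*Step 4: discretization.* For $d=2$, cover the support of $w$ by $O(n^{2/3})$ disjoint squares of side $Ln^{-1/3}$. In a square of $w$-mass $m$, place $\lfloor m/\delta\rfloor$ points of the support. Place the remaining $O(n^{2/3})$ points at the origin. Since $\Delta\gamma$ is bounded and Lipschitz, the error in (S12) is $O(L^3n^{-1/3})=o(L^{-2})$, as required.

For $d=1$, we have $\delta\asymp L^{-\varepsilon}$. Let $Q$ be the inverse of $y\mapsto\int_{-\infty}^yw$, and take $x_i=Q((i-\frac12)\delta)$. Choose a smooth function $\eta$, equal to one for $|y|\le L-3$ and to zero for $|y|\ge L-2$, with derivatives bounded independently of $L$. We split $\gamma''(x-y)$ into two parts using $\eta(y)$ and $1-\eta(y)$.

For $|y|\le L-2$, we have $c\le w\le CL$ and $|w^{(m)}|\le C_mw$ for every $m$. Since $Q'=1/(w\circ Q)$, each derivative of $Q$ is bounded on the corresponding interval, uniformly in $L$. The smooth compactly supported function
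$$F(t)=\gamma''(x-Q(t))\,\eta(Q(t))$$
therefore satisfies $\|F^{(m)}\|_1\le C_mL$. By Poisson summation, the midpoint rule for $\int F$ has error $O(\delta^mL)$ for each $m\ge2$. Taking $m\ge3/\varepsilon$ makes the first part of the error $O(L^{-2})=o(S(x))$.

For the second part, put $z=\big||x|-L\big|$. The distribution functions of $w$ and of the discrete measure differ by at most $\delta$, and they agree outside $[-L-1,L+1]$. Integration by parts bounds this part of the error by $C\delta e^{4z}\gamma(z)$. On the other hand, the atoms of $\nu$ give $S(x)\ge c\gamma(z)$. There are two cases.

- If $z\le2\sqrt{\log L}$, then $\delta e^{4z}\to0$, so the error is $o(S(x))$.
- Otherwise $e^{4z}\gamma(z)\le L^{-2+o(1)}$, which is $o(S(x))$ because $S\ge c/L$.

This proves (S12). ∎

### A.4. Other curvature bumps

**Proof of Proposition 1.** (1) Write $f=f_h$, and suppose that its mean curvature bump lies in $\{\|x\|\le r\}$. For small $\varepsilon>0$, the function $(f-\varepsilon)\|x\|^N$ attains a positive maximum $m$ at some $x_\varepsilon\ne0$. So $U=\varepsilon+m\|x\|^{-N}$ touches $f$ from above at $x_\varepsilon$. At that point $\nabla f=\nabla U$ and $\mathrm D^2f\le\mathrm D^2U$. Since $\Delta U=0$, it follows that
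$$(1+\|\nabla f\|^2)\Delta f-\nabla f^\top\mathrm D^2f\,\nabla f\le-\nabla U^\top\mathrm D^2U\,\nabla U<0.$$
The left side has the sign of the mean curvature. Hence $\|x_\varepsilon\|\le r$.

Let $x_0$ be a limit point of the $x_\varepsilon$ as $\varepsilon\downarrow0$. It maximizes $f\|x\|^N$, so $x_0\neq0$. Differentiate $\log f+N\log\|x\|$ twice at $x_0$, in a direction orthogonal to $x_0$. By (S4) and scaling, $\mathrm D^2\log f\ge-h^{-2}I$. We obtain $N/\|x_0\|^2\le h^{-2}$, and thus $r\ge h\sqrt N$.

(2) By Theorem 5, there is a univariate sample of size $m$ whose KDE $F$ satisfies $F''>0$ outside an interval $I$ of length $(2\pi+o(1))h/\sqrt{\log m}$. The $d$-fold Cartesian product of this sample has KDE $\prod_iF(x_i)$. If its Hessian is negative semidefinite at $x$, then every diagonal entry is nonpositive. Hence $F''(x_i)\le0$ for all $i$, and $x\in I^d$. ∎
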